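\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\fm}{\mathfrak m}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ahut}{\widehat a}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Parabolic Volterra systems with arbitrary scalar kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

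\begin{abstract}
We show that every parabolic Volterra equation of scalar type on a Banach space has a solution operator that is bounded at almost every time. No regularity of the kernel is assumed. The exceptional times have Hausdorff measure zero for the gauge $(\log 1/r)^{-\gamma}$ if $\gamma>2$. For $\gamma=2$ this can fail, even for the Dirichlet Laplacian. For sectorial kernels and operators whose angles sum to less than $\pi$, we also characterize the finite-time admissible observation operators by a resolvent test, provided that the state and output spaces are Hilbert spaces and the operator has a bounded $H^\infty$-calculus.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

The subject of this article is the Volterra equation
\begin{equation}\label{eq:V}
 x(t)=f(t)+\int_0^t a(t-s)Ax(s)\,ds,\qquad t\ge0,
\end{equation}
together with an output $y(t)=Cx(t)$. Throughout, $A$ is a closed, densely defined operator on a complex Banach space $X$, and $a$ is a scalar kernel with $e^{-\eps t}a\in L^1(\RR_+)$ for all $\eps>0$. Following Pr\"uss \cite{Pruess}, the equation is called \emph{parabolic} if there is $M\ge1$ such that
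\[
 \ahut(\la)\ne0,\qquad 1/\ahut(\la)\in\varrho(A),\qquad
 \norm{(I-\ahut(\la)A)^{-1}}\le M
\]
for all $\la$ in the open right half-plane $\CC_+$.

Write $\Sigma_\theta=\{z\ne0:|\arg z|<\theta\}$. The kernel is \emph{sectorial of angle $\theta$} if $\ahut(\CC_+)\subset\Sigma_\theta$. The operator $-A$ is \emph{sectorial of type $\omega\in[0,\pi)$} if $zR(z,A)$ exists and is bounded on $\Sigma_{\pi-\omega'}$ for each $\omega'\in(\omega,\pi)$. If both conditions hold and $\theta+\omega<\pi$, then \eqref{eq:V} is parabolic.

A \emph{solution family} is a strongly continuous family of bounded operators $S(t)$, $t\ge0$, which commute with $A$ and satisfy
\begin{equation}\label{eq:res}
 S(t)x=x+\int_0^ta(t-s)AS(s)x\,ds,\qquad x\in\cD(A).
\end{equation}
Formally, its Laplace transform is
\[
 H(\la)=\la^{-1}(I-\ahut(\la)A)^{-1}.
\]
By \cite[Theorem 3.1]{Pruess}, a parabolic equation has a solution family if the kernel is \emph{$1$-regular}, that is, if $\la\ahut'(\la)/\ahut(\la)$ is bounded on $\CC_+$. This hypothesis underlies the work of Haak and Jacob \cite{HJ} on observation operators, and it also appears in \cite[Theorem 3.10]{HJPP} and \cite[Theorem 3.3]{SV}. It is restrictive: a single delay term destroys it (Section~\ref{sec:ex}).

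Without $1$-regularity much less has been available. Desch and Pr\"uss \cite{DP} showed that a holomorphic function which is $O(1/|\la|)$ on $\CC_+$ need not be the transform of a locally bounded function. In a general Banach space such a bound only produces the fractional integrals of $S$ of positive order \cite[Theorem 2.5.1]{ABHN}; see \cite{Kostic} for regularized families. In a Hilbert space, Plancherel's theorem produces each orbit as an element of $L^2_\loc$, but it does not give a bounded operator $S(t)$ at any time $t>0$.

Our main result, Theorem~\ref{thm:main}, says that parabolicity alone gives well-posedness outside a very small set of times. On any Banach space, $H$ is the Laplace transform of a norm measurable function $S$ with values in $\cB(X)$. This function satisfies \eqref{eq:res} almost everywhere and, when extended by zero,
\[
 \int_{-\infty}^\infty\norm{S(t+h)-S(t)}_{\cB(X)}^2\,dt\le K(M)\,h,\qquad h>0.
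\]
It follows that $\norm{S(\cdot)}$ is locally exponentially integrable. Moreover, $S$ has a Lebesgue point in operator norm at all times outside a set of Hausdorff measure zero for the gauge $(\log1/r)^{-\gamma}$, $\gamma>2$. Theorem~\ref{thm:sharp} shows that the exponent $2$ is exact. For every unbounded self-adjoint $A\le0$ there is a sectorial kernel for which $\norm{S(\cdot)}$ blows up on a set of positive measure for the gauge $(\log 1/r)^{-2}$.

The question of admissibility therefore makes sense for every parabolic equation. Let $X_1$ be $\cD(A)$ with the graph norm and let $Y$ be a Banach space.

\begin{definition}
An operator $C\in\cB(X_1,Y)$ is \emph{finite-time admissible} for \eqref{eq:V} if there are $\eta,K>0$ such that $\norm{CS(\cdot)x}_{L^2(0,t;Y)}\le Ke^{\eta t}\norm x$ for all $t>0$ and $x\in\cD(A)$.
\end{definition}

Jacob and Partington \cite{JP04,JP07} studied the necessary condition
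\begin{equation}\label{eq:weiss}
 \sup_{\la\in\CC_+}\sqrt{\Re\la}\,\norm{CH(\la)}<\infty
\end{equation}
and its shifted versions, and proved sufficiency for certain kernels and finite-dimensional outputs. For diagonal systems, \cite{HJPP} gives separate necessary and sufficient Carleson measure conditions. For $1$-regular kernels, \cite{HJ} shows that a logarithmic strengthening of \eqref{eq:weiss} is sufficient. It also shows that admissibility passes from an exponentially stable semigroup to \eqref{eq:V} if the kernel is $1$-regular and sectorial of angle less than $\pi/2$. In Hilbert spaces, transfer results have also been obtained through composition operators; see for instance \cite{Chen}.

Our second result uses the solution of the scalar problem,
\[
 s(t,\mu)+\mu\int_0^ta(t-r)s(r,\mu)\,dr=1,\qquad\text{and}\qquad
 w(\mu)=\norm{s(\cdot,\mu)}_{L^2(0,1)}.
\]
Suppose that $a$ and $-A$ are sectorial with $\theta+\omega<\pi$, that $X$ and $Y$ are Hilbert spaces, and that $-A$ has a bounded $H^\infty$-calculus. Theorem~\ref{thm:adm} states that $C$ is then finite-time admissible if and only if
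\begin{equation}\label{eq:test}
 \sup_{\mu\ge1}\ \mu\,w(\mu)\,\norm{CR(\mu,A)}<\infty.
\end{equation}
This covers every contraction semigroup on a Hilbert space together with every kernel of angle less than $\pi/2$. For $a\equiv1$ it is contained in Le Merdy's theorem \cite{LeMerdy}. An integral version of \eqref{eq:test} is sufficient in all Banach spaces, and it removes $1$-regularity from the transfer theorem of \cite{HJ}.

Section~\ref{sec:wp} contains the construction of $S$, and Section~\ref{sec:sharp} the sharpness of the exceptional set. Admissibility is treated in Section~\ref{sec:adm} and applied to fractional diffusion with delay in Section~\ref{sec:ex}. The letter $K$ stands for positive constants whose value may vary, and $u\asymp v$ means $K^{-1}v\le u\le Kv$.

\section{Well-posedness at almost every time}\label{sec:wp}

Call $t>0$ \emph{exceptional} for $S\in L^1_\loc(\RR_+;\cB(X))$ if there is no $B\in\cB(X)$ with
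\[
 \lim_{h\to0}\frac1{2h}\int_{t-h}^{t+h}\norm{S(s)-B}\,ds=0.
\]
A \emph{gauge} is a continuous increasing function $\Phi$ with $\Phi(0)=0$, and $\cH^\Phi$ is the associated Hausdorff measure. We put $\Phi_\gamma(r)=(\log1/r)^{-\gamma}$ for small $r$. In this section all constants depend only on $M$.

\begin{theorem}\label{thm:main}
Let \eqref{eq:V} be parabolic. Then $H$ is the Laplace transform of a function $S$ such that $e^{-\eps t}S$ lies in the Bochner space $L^2(\RR_+;\cB(X))$ for every $\eps>0$. Extended by zero to $t<0$, it has the following properties.
\begin{enumerate}
\item[(a)] For almost every $t>0$, $S(t)$ commutes with $A$ and \eqref{eq:res} holds. For $f\in W^{1,1}_\loc(\RR_+;X)$, the function $x=Sf(0)+S*f'$ is the only $x\in L^1_\loc(\RR_+;X)$ with $a*x\in\cD(A)$ and $x=f+A(a*x)$ almost everywhere.
\item[(b)] There are $c,K>0$ such that, for all $h,T>0$,
\begin{equation}\label{eq:besov}
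 \int_\RR\norm{S(t+h)-S(t)}^2\,dt\le Kh,\qquad
 \frac1T\int_0^Te^{c\norm{S(t)}}\,dt\le K.
\end{equation}
\item[(c)] The set of exceptional times is $\cH^\Phi$-null for every gauge with $\int_0^1\sqrt{\Phi(r)}\,\frac{dr}r<\infty$. In particular this holds for $\Phi_\gamma$, $\gamma>2$.
\end{enumerate}
\end{theorem}

\begin{remark*}
This is not a consequence of the bound $\norm{\la H(\la)}\le M$ alone. On $L^2(\RR_+)$, multiplication by $\tau\mapsto e^{-\la\tau}/\la$ obeys that bound. It is the transform of multiplication by $1_{[0,t]}$, for which the first integral in \eqref{eq:besov} is infinite.
\end{remark*}

The proof reduces everything to the scalar Plancherel theorem. Put
\[
 \varphi=1/\ahut,\qquad G(z)=zR(z,A),\qquad
 \Omega=\{z\in\varrho(A)\setminus\{0\}:\norm{G(z)}\le M\}.
\]
Then $\varphi(\CC_+)\subset\Omega$ and $H(\la)=G(\varphi(\la))/\la$. If $z\in\Omega$ and $|1-\zeta/z|\le1/(2M)$, then $\zeta\in\varrho(A)$ and
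\begin{equation}\label{eq:neumann}
 G(\zeta)=\frac\zeta z\sum_{k\ge0}\Bigl(1-\frac\zeta z\Bigr)^kG(z)^{k+1},
 \qquad\norm{G(\zeta)}\le3M.
\end{equation}

Let $P$ be the set of $\mu\ne0$ with $\mu\in\sigma(A)$ or $\norm{G(\mu)}>3M$. Let $D_n=\{2^n\le|z|<2^{n+1}\}$ and $Z=\{n\in\ZZ:D_n\cap P\ne\emptyset\}$. We count the annuli that meet $P$ by
\[
 N(m)=\sum_{n\in Z}\bigl(1_{\{n\le m\}}-1_{\{n\le0\}}\bigr),\qquad m\in\ZZ,
\]
and we partition $\Omega$ into the sets
\[
 \Omega_j=\Omega\cap\bigcup_{N(m)=j}D_m,\qquad j\in\ZZ.
\]

We say that a vector-valued function $F$ has an \emph{expansion of size $L$} on a Borel set $\Delta$ if $F(z)=\sum_kg_k(z)B_k$ on $\Delta$, with scalar Borel functions $g_k$ and constant vectors $B_k$ such that $\sum_k\norm{B_k}\sup_\Delta|g_k|\le L$. Sizes add under finite unions of sets. We need two lemmas.

\begin{lemma}\label{lem:exp}
$G$ has an expansion of size $K$ on each set $\Omega\cap D_n$ and on each set $\Omega_j$.
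\end{lemma}

\begin{proof}
The series \eqref{eq:neumann} is an expansion of size $3M$ on a disc of radius $|z|/(2M)$ about $z\in\Omega$. At most $K$ such discs are needed to cover $\Omega\cap D_n$. This proves the first claim.

The set $\{m:N(m)=j\}$ is an interval of integers, which we may assume nonempty. Let $m_-\le m_+$ be its end points, possibly infinite. Since $N(m)-N(m-1)=1_Z(m)$, no integer $m$ with $m_-<m\le m_+$ belongs to $Z$. Hence $G$ is holomorphic and bounded by $3M$ on $r_-<|z|<r_+$, where $r_\pm=2^{m_\pm+1}$. By Cauchy's estimates, its Laurent series is an expansion of size $9M$ on $2r_-\le|z|\le r_+/2$. The rest of $\Omega_j$ lies in at most three annuli $D_n$.
\end{proof}

If the kernel is sectorial, then $\log\varphi$ has bounded imaginary part; this is exploited in \cite{MP} and \cite[Lemma 2.2]{HJ}. For a general parabolic equation we replace the logarithm by a function built from the points of $P$. The last step below is the classical proof of Zygmund's theorem on conjugate functions. For $r>0$ let
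\[
 d\mathbb P_r(\xi)=\frac r\pi\,\frac{d\xi}{r^2+\xi^2}.
\]
By the Herglotz representation, every nonnegative harmonic function $u$ on $\CC_+$ satisfies
\begin{equation}\label{eq:herglotz}
 \int_\RR u(\eps+i\xi)\,d\mathbb P_r(\xi)\le u(\eps+r),\qquad\eps,r>0.
\end{equation}

\begin{lemma}\label{lem:harm}
Let $L=6M+7$ and $\eps,r>0$. If $\varphi(\eps+r)\in\Omega_{j_0}$, then
\[
 \mathbb P_r\{\xi:\varphi(\eps+i\xi)\in\Omega_j\}\le Ke^{-|j-j_0|/L},\qquad j\in\ZZ.
\]
\end{lemma}

\begin{proof}
Choose $\mu_n\in D_n\cap P$ for each $n\in Z$, and put
\[
 U(z)=\sum_{n\in Z}\Bigl(\frac z{z-\mu_n}-1_{\{n\le0\}}\Bigr),\qquad z\in\Omega.
\]
Let $z\in\Omega\cap D_m$. By \eqref{eq:neumann} and the definition of $P$ we have $|z/(z-\mu_n)|\le2M$. Comparing moduli when $|n-m|\ge2$, we obtain
\[
 \Bigl|\frac z{z-\mu_n}-1_{\{n\le m\}}\Bigr|\le
 \begin{cases}2M+1,&|n-m|\le1,\\ 2^{2-|n-m|},&|n-m|\ge2.\end{cases}
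\]
So the series converges uniformly on $\Omega\cap D_m$, and $|U-j|\le L$ on $\Omega_j$.

Consequently $V=(U\circ\varphi-j_0)/L$ is holomorphic on $\CC_+$, with $|\Im V|\le1$ and $|V(\eps+r)|\le1$. The harmonic function
\[
 u=\Re\cosh V=\cosh(\Re V)\cos(\Im V)
\]
is positive, and $u(\eps+r)\le\cosh1$. Where $\varphi\in\Omega_j$ we have $u\ge\frac12\cos(1)\,e^{|j-j_0|/L-1}$. The claim follows from \eqref{eq:herglotz}.
\end{proof}

We shall use the following consequence of the scalar Plancherel theorem.
\begin{itemize}
\item[(F)] If $F=\sum_kf_kB_k$ with scalar functions $f_k$, vectors $B_k$ in a Banach space and $\sum_k\norm{f_k}_{L^2(\RR)}\norm{B_k}\le L$, then $F$ is the Fourier transform of a Bochner $L^2$-function of norm at most $L$.
\end{itemize}
Indeed, that function is $\sum_k(\mathcal F^{-1}f_k)B_k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps,r>0$. Compose the expansions on the sets $\Omega_j$ with $\varphi$ and add them. By the two lemmas,
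\begin{equation}\label{eq:nuclear}
 G(\varphi(\eps+i\xi))=\sum_kg_k(\xi)B_k,\qquad
 \sum_k\norm{B_k}\,\norm{g_k}_{L^2(\mathbb P_r)}\le K\sum_{j\in\ZZ}e^{-|j|/(2L)}\le K.
\end{equation}
The expansion depends on $\eps$ and $r$, but the bound does not.

Take $r=\eps$ and divide by $\eps+i\xi$. By (F), $H(\eps+i\,\cdot)$ is the Fourier transform of some $S_\eps\in L^2(\RR;\cB(X))$. For a bounded functional $\ell$ on $\cB(X)$, the function $\ell\circ H$ is in $H^2$ of every half-plane $\Re\la>\eps$. By the Paley--Wiener theorem, $e^{\eps t}\ell(S_\eps(t))$ vanishes for $t<0$ and does not depend on $\eps$. Bochner measurable functions that agree scalarly agree almost everywhere. So $S(t)=e^{\eps t}S_\eps(t)$ is independent of $\eps$, vanishes for $t<0$, and has Laplace transform $H$.

(a) Fix $z_0\in\varrho(A)$, and let $R=R(z_0,A)$ and $Q=AR=z_0R-I$. The operator $H(\la)$ commutes with $R$, and $RH(\la)=R/\la+\ahut(\la)QH(\la)$. By uniqueness of Laplace transforms,
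\[
 S(t)R=RS(t),\qquad RS(t)-Q(a*S)(t)=R\qquad\text{for almost all }t>0.
\]
This proves the first assertion. The conditions $a*x\in\cD(A)$ and $x=f+A(a*x)$ are together equivalent to $Rx-Q(a*x)=Rf$. Hence $Sf(0)+S*f'$ is a solution. If $x$ is a solution with $f=0$, then
\[
 1*Rx=(RS-Q\,a*S)*x=S*(Rx-Q\,a*x)=0,
\]
so $x=0$.

(b) The Fourier transform of $S_\eps(\cdot+h)-S_\eps$ is $\frac{e^{ih\xi}-1}{\eps+i\xi}\,G(\varphi(\eps+i\xi))$. With $r=1/h$,
\[
 \Bigl|\frac{e^{ih\xi}-1}{\eps+i\xi}\Bigr|^2\le\min\{h^2,4\xi^{-2}\}
 \le5h\,\frac r{r^2+\xi^2}.
\]
Thus \eqref{eq:nuclear} and (F) give $\int\norm{S_\eps(t+h)-S_\eps(t)}^2dt\le Kh$. Letting $\eps\to0$, we get the first estimate in \eqref{eq:besov} from Fatou's lemma.

Taking $h=T$ and $t\in(-T,0)$ in this estimate yields $\int_0^T\norm{S(t)}^2dt\le KT$. Integrating it over $0<h<d$ yields
\begin{equation}\label{eq:double}
 \iint_{|s-s'|\le d}\norm{S(s)-S(s')}^2\,ds\,ds'\le Kd^2,\qquad d>0.
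\end{equation}
So the scalar function $\norm{S(\cdot)}$ has BMO norm at most $K$ and mean at most $K$ on $(0,T)$. The second estimate in \eqref{eq:besov} is now the John--Nirenberg inequality.

(c) For $k\ge2$ let $I_k(t)=[t-2^{-k},t+2^{-k}]$ and
\[
 o_k(t)^2=\frac1{|I_k(t)|^2}\int_{I_k(t)}\int_{I_k(t)}\norm{S(s)-S(s')}^2\,ds\,ds'.
\]
The means of $S$ over $I_k(t)$ and $I_{k+1}(t)$ differ by at most $2o_k(t)$, and the mean oscillation of $S$ over $I_k(t)$ is at most $o_k(t)$. Hence all exceptional times lie in the Borel set $F=\{t:\sum_ko_k(t)=\infty\}$.

Suppose that $\cH^\Phi(F)>0$. By Frostman's lemma \cite[Chapter II]{Carleson}, $F$ carries a nonzero finite measure $\fm$ with $\fm(I)\le\Phi(|I|)$ for all intervals $I$. For fixed $s,s'$, the set of $t$ with $s,s'\in I_k(t)$ is an interval of length at most $2^{1-k}$, and it is empty unless $|s-s'|\le2^{1-k}$. Fubini's theorem and \eqref{eq:double} give $\int o_k^2\,d\fm\le K\Phi(2^{1-k})$. Therefore
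\[
 \int\sum_ko_k\,d\fm\le K\,\fm(F)^{1/2}\sum_k\Phi(2^{1-k})^{1/2}<\infty,
\]
which contradicts the definition of $F$.
\end{proof}

If a solution family in the classical sense exists, then by (a) it has the same orbits as $S$. Lebesgue's differentiation theorem then shows that $\norm{S(\cdot)}$ is locally essentially bounded.

\section{Sharpness of the exceptional set}\label{sec:sharp}

Unboundedness as such is to be expected after \cite{DP}. The point of the next theorem is the size of the set on which it occurs.

\begin{theorem}\label{thm:sharp}
Let $-A$ be sectorial of type $\omega$, and suppose that $\sigma(A)\cap(-\infty,0)$ is unbounded. Let $0<\theta<\min\{\pi/2,\pi-\omega\}$. Then there are a real kernel $a\in L^1(\RR_+)$, sectorial of angle $\theta$, and a Borel set $E\subset(1,2)$ with $\cH^{\Phi_2}(E)>0$, such that
\[
 \operatorname*{ess\,lim}_{s\to t}\norm{S(s)}=\infty\qquad\text{for every }t\in E.
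\]
In particular, all points of $E$ are exceptional, and \eqref{eq:V} has no solution family in the classical sense.
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to the scalar equation.}
Let $\mu>0$ and $-\mu\in\sigma(A)$. The bicommutant of the resolvent of $A$ is an inverse-closed commutative Banach algebra. It therefore has a character that maps $R(z,A)$ to $(z+\mu)^{-1}$. Extend this character to a functional $\ell$ of norm one on $\cB(X)$. Then $\ell\circ S$ has Laplace transform $\la^{-1}(1+\mu\ahut(\la))^{-1}$, so it equals $s(\cdot,\mu)$ almost everywhere. Thus $\norm{S(t)}\ge|s(t,\mu)|$ for almost all $t$.

Since $s(\cdot,\mu)$ is continuous, it suffices to find $a$, $E$ and positive numbers $\mu_n\in\sigma(-A)$ such that $|s(t,\mu_n)|\to\infty$ for every $t\in E$.

\emph{Step 2: A Cantor set.}
Let $\ell_j=\exp(-10\cdot2^{j/2})$ for $j\ge1$, so that $\ell_{j+1}\le\ell_j/300$. Put
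\[
 \Gamma=\Bigl\{\tfrac54+\sum_{j\ge1}d_j\ell_j:d_j\in\{0,1\}\Bigr\}.
\]
Two points of $\Gamma$ are at distance at most $2\ell_{j+1}$ if their first $j$ digits agree, and at distance at least $\ell_j/2$ otherwise. Let $\fm$ be the measure on $\Gamma$ for which the digits are independent and uniform. If $I$ is an interval with $\ell_{j+1}/2\le|I|<\ell_j/2$, then
\[
 \fm(I)\le2^{-j}\le K\Phi_2(|I|).
\]
Hence every Borel set of positive $\fm$-measure has positive $\cH^{\Phi_2}$-measure.

\emph{Step 3: Building blocks.}
We use the Rudin--Shapiro recursion \cite{Rudin}. Let $P_0=Q_0=\delta_{5/4}$ and
\[
 P_j=P_{j-1}+\delta_{\ell_j}*Q_{j-1},\qquad Q_j=P_{j-1}-\delta_{\ell_j}*Q_{j-1}.
\]
The measure $P_j$ has mass $\pm1$ at each of the $2^j$ points $\frac54+\sum_{l\le j}d_l\ell_l$. By the parallelogram law, $|\widehat P_j|^2+|\widehat Q_j|^2=2^{j+1}$ on $i\RR$.

Let $q_j(t)=1/t$ for $2\ell_{j+1}<|t|<\ell_j/2$ and $q_j(t)=0$ otherwise. Put
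\[
 p_j=2^{-(j+1)/2}P_j*q_j.
\]
Then $p_j$ is real, it is supported in $[1,3/2]$, and $\norm{p_j}_1\le K2^j$. The usual estimates for $\int t^{-1}\sin(\xi t)\,dt$ give
\begin{equation}\label{eq:pj}
 |\widehat p_j(i\xi)|\le K\min\{1,\ \ell_j|\xi|,\ (\ell_{j+1}|\xi|)^{-1}\}.
\end{equation}
Since $(\ell_j)$ is lacunary, there is an absolute constant $K_0$ such that
\begin{equation}\label{eq:sumpj}
 \sum_{j<k}|\widehat p_j(i\xi)|\le K_0\min\{1,(\ell_k|\xi|)^{-1}\},\qquad k\ge2.
\end{equation}
The primitive $\int_{-\infty}^tq_j$ equals $-\log(\ell_j/(4\ell_{j+1}))$ for $|t|\le2\ell_{j+1}$ and vanishes for $|t|\ge\ell_j/2$. By Step 2, exactly one atom of $P_j$ contributes to $(1*p_j)(t)$ when $t\in\Gamma$. Therefore
\begin{equation}\label{eq:prim}
 |(1*p_j)(t)|=2^{-(j+1)/2}\log\frac{\ell_j}{4\ell_{j+1}}\ge2,\qquad t\in\Gamma.
\end{equation}

\emph{Step 4: The kernel.}
Let $\rho=\theta/\pi$. Let $\kappa\in(0,1)$ be a small number, depending only on $\rho$, which is fixed in Step 5. We choose $\mu_n\in\sigma(-A)\cap(1,\infty)$ inductively, and set
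\[
 j_n=\lceil\tfrac12\log_2\mu_n\rceil,\qquad k_n=j_n+n^6,\qquad
 J_n=\{j_n,\dots,k_n-1\},\qquad\tau_n=\kappa^2\ell_{k_n}.
\]
We require $2^{k_n}\le2^{-n}\mu_n$ and, for $n\ge2$, also $j_n\ge k_{n-1}$, $\mu_n\ge2\mu_{n-1}$ and
\begin{equation}\label{eq:choice}
 2^{k_{n-1}/2}\,\frac{\mu_{n-1}}{\mu_n}\le\kappa,\qquad
 \mu_n\,\ell_{j_n}^{\,\rho}\sum_{m<n}\mu_m^{-1}\tau_m^{-\rho}\le\kappa.
\end{equation}
All of this holds once $\mu_n$ is large enough, because $2^{k_n}\le2^{n^6+1}\mu_n^{1/2}$ and $\ell_{j_n}\le\exp(-10\mu_n^{1/4})$.

The function $\chi_n(\la)=(1+\tau_n\la)^{-\rho}$ is the Laplace transform of a probability density. Let $c_0=\sin(\theta/4)/(2K_0)$. For signs $\epsilon_j=\pm1$, define $a=a_0+b$ by
\[
 \widehat a_0=\sum_n\frac{\chi_n}{\mu_n},\qquad
 b=c_0\sum_n\frac1{\mu_n}\sum_{j\in J_n}\epsilon_jp_j.
\]
Both series converge absolutely in $L^1(\RR_+)$.

On $i\RR$ we have $|\arg\chi_n|\le\theta/2$ and $|\chi_n(i\xi)|\ge\frac12\min\{1,(\ell_{k_n}|\xi|)^{-1}\}$. So \eqref{eq:sumpj} gives $c_0\sum_{j\in J_n}|\widehat p_j|\le\sin(\theta/4)|\chi_n|$ there. Each function $\chi_n+c_0\sum_{j\in J_n}\epsilon_j\widehat p_j$ thus maps $i\RR$ into the convex cone $\{z\neq0:|\arg z|\le3\theta/4\}$, and so does $\ahut$. By the Poisson formula, $a$ is sectorial of angle $\theta$ for every choice of signs.

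\emph{Step 5: The solution depends affinely on the signs.}
Fix $n$ and write $\mu=\mu_n$. Let $s_0$ and $u$ be the real continuous functions with Laplace transforms $\la^{-1}(1+\mu\widehat a_0)^{-1}$ and $\la^{-1}(1+\mu\widehat a_0)^{-2}$. We have
\[
 \frac1{1+\mu\ahut}=\frac1{1+\mu\widehat a_0}-\frac{\mu\widehat b}{(1+\mu\widehat a_0)^2}
 +\frac{\mu^2\widehat b^{\,2}}{(1+\mu\widehat a_0)^2(1+\mu\ahut)}.
\]
Since $b*b$ vanishes on $[0,2)$, it follows that
\begin{equation}\label{eq:affine}
 s(t,\mu_n)=s_0(t)-c_0\sum_m\frac{\mu_n}{\mu_m}\sum_{j\in J_m}\epsilon_j\,(p_j*u)(t),
 \qquad0\le t<2.
\end{equation}

Let $j\in J_n$. The Laplace transform of $p_j*u-\frac14(1*p_j)$ is
\[
 \la^{-1}\widehat p_j(\la)\bigl[(1+\mu\widehat a_0(\la))^{-2}-\tfrac14\bigr].
\]
It lies in $H^2(\CC_+)$, because $1*p_j$ is bounded with compact support and $\Re\widehat a_0\ge0$. For $\Re v\ge0$ we have $|(1+v)^{-2}-\frac14|\le|v-1|$. Moreover,
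\[
 |\mu_n\widehat a_0(i\xi)-1|\le\mu_n|\xi|^{-\rho}\sum_{m<n}\mu_m^{-1}\tau_m^{-\rho}
 +2(\tau_n|\xi|)^{1/2}+\frac{2\mu_n}{\mu_{n+1}}.
\]
Fourier inversion, \eqref{eq:pj} and \eqref{eq:choice} now give
\[
 \norm{p_j*u-\tfrac14(1*p_j)}_\infty
 \le K\Bigl(\mu_n\ell_j^{\,\rho}\sum_{m<n}\mu_m^{-1}\tau_m^{-\rho}
 +\Bigl(\frac{\tau_n}{\ell_{j+1}}\Bigr)^{1/2}+2^{j/2}\frac{\mu_n}{\mu_{n+1}}\Bigr)\le3K\kappa,
\]
where $K$ depends only on $\rho$. Fix $\kappa$ so that $3K\kappa\le1/4$. By \eqref{eq:prim},
\begin{equation}\label{eq:lower}
 |(p_j*u)(t)|\ge\tfrac14,\qquad t\in\Gamma,\ j\in J_n.
\end{equation}

\emph{Step 6: Choice of the signs.}
Let the $\epsilon_j$ be independent and uniform. Erd\H os' form of the Littlewood--Offord lemma \cite{Erdos} states the following. If $x_1,\dots,x_k$ are real and $|x_j|\ge c$, then $\sum\epsilon_jx_j$ lies in a given open interval of length $2c$ with probability at most $Kk^{-1/2}$.

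Fix $t\in\Gamma$ and condition on the signs outside $J_n$. Since $|J_n|=n^6$, \eqref{eq:affine} and \eqref{eq:lower} show that $|s(t,\mu_n)|\le n$ has probability at most $Kn^{-2}$. By the Borel--Cantelli lemma, $|s(t,\mu_n)|\to\infty$ almost surely. By Fubini's theorem there is a choice of signs for which this holds for $\fm$-almost every $t\in\Gamma$. Let $E$ be the set of these $t$.
\end{proof}

\section{Conditions for finite-time admissibility}\label{sec:adm}

In this section $-A$ is sectorial of type $\omega$, the kernel is sectorial of angle $\theta$, and $\theta+\omega<\pi$. We enlarge $M$ so that $\Sigma_\theta\subset\Omega$. Constants may now depend on $A$, $a$ and $C$.

Recall that $-A$ has a \emph{bounded $H^\infty$-calculus} if $\norm{\psi(-A)}\le K\sup_{\Sigma_{\omega'}}|\psi|$ for some $\omega'\in(\omega,\pi)$ and all bounded holomorphic $\psi$ on $\Sigma_{\omega'}$ with polynomial decay at $0$ and $\infty$. We only use rational $\psi$. By von Neumann's inequality, the condition holds if $A$ generates a contraction semigroup on a Hilbert space.

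\begin{theorem}\label{thm:adm}
Let $C\in\cB(X_1,Y)$.
\begin{enumerate}
\item[(a)] If $X$ and $Y$ are Banach spaces and $\int_1^\infty w(\mu)\norm{CR(\mu,A)}\,d\mu<\infty$, then $C$ is finite-time admissible.
\item[(b)] If $Y$ is a Hilbert space and $C$ is finite-time admissible, then \eqref{eq:test} holds.
\item[(c)] If $X$ and $Y$ are Hilbert spaces and $-A$ has a bounded $H^\infty$-calculus, then $C$ is finite-time admissible if and only if \eqref{eq:test} holds.
\end{enumerate}
\end{theorem}

The assumption on the calculus in (c) cannot simply be omitted, even for $a\equiv1$; see \cite{LeMerdy}.

For $\eta\ge1$, let $\nu_\eta$ be the image of $d\xi/(\eta^2+\xi^2)$ under $\xi\mapsto\varphi(\eta+i\xi)$. It is a finite measure on $\Sigma_\theta$. It vanishes near $0$, because $\ahut$ is bounded on $\Re\la=\eta$. Put
\[
 W_\eta(\mu)^2=\int\frac{|z|^2}{(|z|+\mu)^2}\,d\nu_\eta(z)
 =\int_\RR\frac{d\xi}{(\eta^2+\xi^2)(1+\mu|\ahut(\eta+i\xi)|)^2}.
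\]

\begin{lemma}\label{lem:w}
For each $\eta\ge1$ we have $w\asymp W_\eta$ on $(0,\infty)$. If $0<\gamma\le1$ and $\gamma<\pi/(4\theta)$, then $w(\mu)\le K\mu^{-\gamma}$.
\end{lemma}

\begin{proof}
We have $|z+\mu|\ge\cos(\theta/2)(|z|+\mu)$ on $\Sigma_\theta$. So Plancherel's theorem gives $W_\eta(\mu)\asymp\norm{e^{-\eta t}s(t,\mu)}_{L^2(\RR_+)}$, with constants independent of $\eta$. In particular $w\le KW_1$.

The Schwarz--Pick lemma, applied to $\varphi^{\pi/(2\theta)}:\CC_+\to\CC_+$, yields $|\varphi'/\varphi|\le2/\Re\la$. Hence $\eta^{-2}\le|\varphi(\eta+i\xi)/\varphi(1+i\xi)|\le\eta^2$, and therefore
\[
 \eta^{-3}W_1\le W_\eta\le\eta^2W_1.
\]
Splitting the time integral at $t=1$, we get
\[
 \eta^{-6}W_1^2\le W_\eta^2\le K\bigl(w^2+e^{-2(\eta-1)}W_1^2\bigr)
\]
with $K$ independent of $\eta$. A large $\eta$ gives $W_1\le Kw$, which proves the first claim.

Next, $\Re\varphi^{2\gamma}\ge\cos(2\gamma\theta)|\varphi|^{2\gamma}$ and $\cos(2\gamma\theta)>0$. By \eqref{eq:herglotz}, $\int|z|^{2\gamma}d\nu_1<\infty$. The second claim follows from $|z|/(|z|+\mu)\le(|z|/\mu)^\gamma$.
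\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adm}]
Write $W=W_1$ and $\nu=\nu_1$. The function $W$ is continuous and decreases strictly to $0$, while $\mu W(\mu)$ is strictly increasing. For $z,\zeta\in\Sigma_\theta$ the resolvent identity gives
\begin{equation}\label{eq:id}
 G(z)=G(\zeta)\Bigl[G(z)+\frac z\zeta\,(I-G(z))\Bigr].
\end{equation}
Equivalently, $G(z)(I-G(\zeta))=\frac z\zeta G(\zeta)(I-G(z))$. Hence
\begin{equation}\label{eq:cons}
 \norm{CG(z)}\le K\Bigl(1+\Bigl|\frac z\zeta\Bigr|\Bigr)\norm{CG(\zeta)},\qquad
 \norm{G(z)(I-G(\zeta))}\le K\frac{|z|}{|z|+|\zeta|}.
\end{equation}

(a) By \eqref{eq:id} with $\zeta=2^n$ and Lemma~\ref{lem:exp}, the function $CG$ has an expansion of size $K\norm{CG(2^n)}$ on $\Sigma_\theta\cap D_n$. Also $\nu(D_n)^{1/2}\le2W(2^n)$, and $\nu(D_n)=0$ for $n$ below some $n_1$. Hence (F) applies to $CH(1+i\,\cdot)$ with
\[
 L=K\sum_{n\ge n_1}\norm{CG(2^n)}\,W(2^n).
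\]
This sum is finite by the hypothesis, \eqref{eq:cons}, Lemma~\ref{lem:w} and the monotonicity of $\mu W(\mu)$. So $CH(1+i\,\cdot)$ is the Fourier transform of some $V\in L^2(\RR;\cB(X,Y))$. For $x\in\cD(A)$ we have $e^{-t}CS(t)x=V(t)x$ almost everywhere, and (a) follows.

(b) Finite-time admissibility means that $\norm{e^{-\eta t}CS(t)x}_{L^2(\RR_+;Y)}\le K\norm x$ on $\cD(A)$ for some $\eta\ge1$. Since $Y$ is a Hilbert space, Plancherel's theorem and Fatou's lemma show that this is equivalent to
\begin{equation}\label{eq:planch}
 \int\norm{CG(z)x}^2\,d\nu_\eta(z)\le K\norm x^2,\qquad x\in X.
\end{equation}
Let $x_1=G(\mu)x$ and $x_2=x-x_1$. By \eqref{eq:id}, $G(\mu)x=G(z)x_1+\frac\mu zG(z)x_2$. Thus
\[
 \frac{|z|}{|z|+\mu}\norm{CG(\mu)x}\le\norm{CG(z)x_1}+\norm{CG(z)x_2}.
\]
The vectors $x_1,x_2$ do not depend on $z$. Taking norms in $L^2(\nu_\eta)$ gives $W_\eta(\mu)\norm{CG(\mu)x}\le K\norm x$, which is \eqref{eq:test}.

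(c) Assume that $\norm{CG(\mu)}\le K/W(\mu)$ for $\mu\ge1$. We prove \eqref{eq:planch} with $\eta=1$. If $\mu W(\mu)$ is bounded, then $\int|z|^2d\nu<\infty$ by monotone convergence, and \eqref{eq:planch} follows from \eqref{eq:cons}. So assume that $\mu W(\mu)\to\infty$.

We use the discretization of a quasi-concave function that is familiar from real interpolation; see \cite{Janson}. Let $\mu_0=1$, and let $\mu_{k+1}$ be the smallest number such that
\begin{equation}\label{eq:disc}
 W(\mu_{k+1})\le\tfrac12W(\mu_k)\qquad\text{and}\qquad
 \mu_{k+1}W(\mu_{k+1})\ge2\mu_kW(\mu_k).
\end{equation}
Then $\mu_{k+1}\ge4\mu_k$, and equality holds in at least one of the two conditions. Put
\[
 G_k=G(\mu_k),\qquad e_k(z)=\frac{|z|}{(|z|+\mu_k)W(\mu_k)},
\]
so that $\norm{e_k}_{L^2(\nu)}=1$. We need three estimates.

First, we claim that
\begin{equation}\label{eq:one}
 \norm{CG(z)(G_{k+1}-G_k)}\le K\bigl(e_k(z)+e_{k+1}(z)\bigr),\qquad z\in\Sigma_\theta.
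\end{equation}
Indeed,
\[
 G_{k+1}-G_k=\Bigl(1-\frac{\mu_k}{\mu_{k+1}}\Bigr)G_{k+1}(I-G_k)
 =\Bigl(\frac{\mu_{k+1}}{\mu_k}-1\Bigr)G_k(I-G_{k+1}).
\]
If equality holds in the first condition of \eqref{eq:disc}, then $\norm{CG_{k+1}}\le K/W(\mu_k)$. The first formula and \eqref{eq:cons} then give the bound $Ke_k(z)$. If equality holds in the second condition, then $\frac{\mu_{k+1}}{\mu_k}\norm{CG_k}\le K/W(\mu_{k+1})$. The second formula and \eqref{eq:cons} then give the bound $Ke_{k+1}(z)$.

Second, for nonnegative $b_k$,
\begin{equation}\label{eq:two}
 \Bigl\|\sum_kb_ke_k\Bigr\|_{L^2(\nu)}^2\le K\sum_kb_k^2.
\end{equation}
To see this, let $\Delta_{-1}=\{|z|<1\}$ and $\Delta_m=\{\mu_m\le|z|<\mu_{m+1}\}$ for $m\ge0$. On $\Delta_m$, \eqref{eq:disc} gives
\[
 e_k\le2^{1+k-m}e_m\quad(k\le m),\qquad e_k\le2^{2+m-k}e_{m+1}\quad(k>m).
\]
Hence $\norm{e_k1_{\Delta_m}}_{L^2(\nu)}\le4\cdot2^{-|k-m|}$. Now \eqref{eq:two} follows from the triangle inequality on each $\Delta_m$ and Young's inequality.

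Third, let
\[
 T_k=3G_k(I-G_k)+3G_{k+1}(I-G_{k+1})+(G_{k+1}-G_k)^2.
\]
Then $T_k=\psi_k(-A)$, where $\psi_k$ is the same expression in the functions $g_k(\zeta)=\mu_k/(\mu_k+\zeta)$. On $\Sigma_{\omega'}$ we have $\sum_k|g_k(1-g_k)|\le K$ by lacunarity, and
\[
 \sum_k|g_{k+1}(\zeta)-g_k(\zeta)|\le\int_0^\infty\frac{|\zeta|}{|\mu+\zeta|^2}\,d\mu\le K.
\]
So $\sum_k|\psi_k|\le K$, and the $H^\infty$-calculus bounds all finite sums $\sum\pm T_k$ uniformly. Averaging over the signs in the Hilbert space $X$ gives
\begin{equation}\label{eq:three}
 \sum_k\norm{T_kx}^2\le K\norm x^2.
\end{equation}

Finally, let $p(v)=3v^2-2v^3$. Direct multiplication shows that $p(G_{k+1})-p(G_k)=(G_{k+1}-G_k)T_k$. Since $G_k\to I$ strongly,
\[
 x=p(G_0)x+\sum_{k\ge0}(G_{k+1}-G_k)T_kx.
\]
As $CG_0$ is bounded, \eqref{eq:one} gives
\[
 \norm{CG(z)x}\le K\norm x+K\sum_k\bigl(e_k(z)+e_{k+1}(z)\bigr)\norm{T_kx}.
\]
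Now \eqref{eq:planch} follows from \eqref{eq:two} and \eqref{eq:three}.
\end{proof}

Part (a) contains \cite[Theorem 3.1]{HJ}. It needs neither $1$-regularity nor exponential stability, and the Weiss condition on the positive axis can replace admissibility for the semigroup.

\begin{corollary}
Let $A$ generate a bounded strongly continuous semigroup on a Banach space, let $a$ be sectorial of angle $\theta<\pi/2$, and let $C\in\cB(X_1,Y)$ with $Y$ a Banach space. If $\norm{CR(\mu,A)}=O(\mu^{-1/2})$ as $\mu\to\infty$, then $C$ is finite-time admissible for \eqref{eq:V}. This applies in particular if $C$ is finite-time admissible for the semigroup.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:w}, $w(\mu)\le K\mu^{-\gamma}$ for some $\gamma>1/2$. So Theorem~\ref{thm:adm}(a) applies. Admissibility for the semigroup implies the resolvent bound by the Cauchy--Schwarz inequality.
\end{proof}

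\section{Example}\label{sec:ex}

Let $A\le0$ be self-adjoint on a Hilbert space $X$, and let $Y$ be a Hilbert space. For $0<\beta\le1$ and $0\le b<1$, consider the fractional diffusion equation with delay
\[
 D_t^\beta x(t)=Ax(t)+bAx(t-1),\qquad x(0)=x_0,\qquad x(t)=0\ \ (t<0),
\]
where $D_t^\beta$ is the Caputo derivative. It has the form \eqref{eq:V} with $f=x_0$ and
\[
 \ahut(\la)=\la^{-\beta}(1+be^{-\la}).
\]
This kernel is sectorial of angle $\beta\pi/2+\arcsin b<\pi$. For $b>0$ it is not $1$-regular, since
\[
 \frac{\la\ahut'(\la)}{\ahut(\la)}=-\beta-\frac{b\la e^{-\la}}{1+be^{-\la}}.
\]
We have $|\ahut(1+i\xi)|\asymp(1+|\xi|)^{-\beta}$. So Lemma~\ref{lem:w} gives, for $\mu\ge2$,
\[
 w(\mu)\asymp\begin{cases}
 \mu^{-1/(2\beta)},&\beta>1/2,\\
 \mu^{-1}\sqrt{\log\mu},&\beta=1/2,\\
 \mu^{-1},&\beta<1/2.
 \end{cases}
\]
By Theorem~\ref{thm:adm}(c), every $C\in\cB(X_1,Y)$ is finite-time admissible if $\beta<1/2$. In the other two cases, $C$ is finite-time admissible exactly when, as $\mu\to\infty$,
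\[
 \norm{CR(\mu,A)}=\begin{cases}
 O\bigl(\mu^{\frac1{2\beta}-1}\bigr),&\beta>1/2,\\
 O\bigl((\log\mu)^{-1/2}\bigr),&\beta=1/2.
 \end{cases}
\]
The same criteria hold for the distributed order kernels $\ahut(\la)=(\la^\beta+c\la^\alpha)^{-1}$ with $0<\alpha<\beta$ and $c>0$, which include those of \cite[Section 4]{HJ}.

As a concrete case, let $A$ be the Dirichlet Laplacian on $L^2(0,\pi)$, and let $Cx=x'(0)$ be the boundary flux. Then
\[
 \norm{CR(\mu,A)}^2=\frac2\pi\sum_{n\ge1}\frac{n^2}{(\mu+n^2)^2}\asymp\mu^{-1/2},\qquad\mu\ge1.
\]
So the flux is finite-time admissible if and only if $\beta\le2/3$, for every $b\in[0,1)$. It is not admissible for the heat semigroup, so this cannot be obtained by transfer from the Cauchy problem.

For the same $A$, take $\beta=1/2$, $b=0$, $Y=X$ and $C=A$. Then $\sqrt{\Re\la}\,\norm{CH(\la)}\le\norm{AR(\la^{1/2},A)}\le1$, so \eqref{eq:weiss} holds. But $\norm{CR(\mu,A)}=1$, so $C$ is not admissible. Thus the test \eqref{eq:test} cannot be replaced by \eqref{eq:weiss} in Theorem~\ref{thm:adm}(c).

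\begin{thebibliography}{99}

\bibitem{ABHN} W.~Arendt, C.~J.~K.~Batty, M.~Hieber and F.~Neubrander, \emph{Vector-valued Laplace transforms and Cauchy problems}, Birkh\"auser, Basel, 2001.

\bibitem{Carleson} L.~Carleson, \emph{Selected problems on exceptional sets}, Van Nostrand, Princeton, 1967.

\bibitem{Chen} J.-H.~Chen, \emph{Infinite-time exact observability of Volterra systems in Hilbert spaces}, Systems Control Lett. \textbf{126} (2019), 28--32.

\bibitem{DP} W.~Desch and J.~Pr\"uss, \emph{Counterexamples for abstract linear Volterra equations}, J. Integral Equations Appl. \textbf{5} (1993), 29--45.

\bibitem{Erdos} P.~Erd\H os, \emph{On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc. \textbf{51} (1945), 898--902.

\bibitem{HJ} B.~H.~Haak and B.~Jacob, \emph{Control of Volterra systems with scalar kernels}, arXiv:0907.1318; later version entitled \emph{Observation of Volterra systems with scalar kernels}.

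\bibitem{HJPP} B.~H.~Haak, B.~Jacob, J.~R.~Partington and S.~Pott, \emph{Admissibility and controllability of diagonal Volterra equations with scalar inputs}, arXiv:0803.0897.

\bibitem{JP04} B.~Jacob and J.~R.~Partington, \emph{Admissible control and observation operators for Volterra integral equations}, J. Evol. Equ. \textbf{4} (2004), 333--343.

\bibitem{JP07} B.~Jacob and J.~R.~Partington, \emph{A resolvent test for admissibility of Volterra observation operators}, J. Math. Anal. Appl. \textbf{332} (2007), 346--355.

\bibitem{Janson} S.~Janson, \emph{Minimal and maximal methods of interpolation}, J. Funct. Anal. \textbf{44} (1981), 50--73.

\bibitem{Kostic} M.~Kosti\'c, \emph{Ill-posed abstract Volterra equations}, Publ. Inst. Math. (Beograd) (N.S.) \textbf{93(107)} (2013), 49--63.

\bibitem{LeMerdy} C.~Le~Merdy, \emph{The Weiss conjecture for bounded analytic semigroups}, J. London Math. Soc. (2) \textbf{67} (2003), 715--738.

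\bibitem{MP} S.~Monniaux and J.~Pr\"uss, \emph{A theorem of the Dore--Venni type for noncommuting operators}, Trans. Amer. Math. Soc. \textbf{349} (1997), 4787--4814.

\bibitem{Pruess} J.~Pr\"uss, \emph{Evolutionary integral equations and applications}, Birkh\"auser, Basel, 1993.

\bibitem{Rudin} W.~Rudin, \emph{Some theorems on Fourier coefficients}, Proc. Amer. Math. Soc. \textbf{10} (1959), 855--859.

\bibitem{SV} R.~Schnaubelt and M.~Veraar, \emph{Regularity of stochastic Volterra equations by functional calculus methods}, arXiv:1512.02485.

\end{thebibliography}

\end{document}
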